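# Can the Win Ratio Be Debiased? A Minimax Theory for General Comparison Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Win Ratio evaluates a treatment by comparing patients in pairs. Even and Josse (2025) proposed to target the probability that a treated patient beats a control patient with the same covariates. They estimated it by nearest-neighbor matching, and introduced regression and influence-function methods to avoid the slowly vanishing bias of matching. We determine, for every win function, how much of this bias can be removed. The answer is a single modulus: the largest amount by which hidden heterogeneity of a given size can move the win probability. For the usual hierarchical rules with a continuous tier, this modulus is linear rather than quadratic. If the conditional win curves are $s$-Hölder in $d$ covariates whose distribution is arbitrary, the minimax rate for these rules is exactly $n^{-1/2}+(n\log n)^{-s/d}$, for all $s$ and $d$. The rate is the same in observational studies, randomized trials and adaptive trials. For $s\le1$, plain matching is therefore optimal up to a factor $(\log n)^{s/d}$. With black-box estimates of the win curves, no correction improves on the order of the plug-in error. Among win functions of finite VC dimension, a second-order gain is possible if and only if the win function has finite rank.

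## 1 Introduction

Clinical benefit often involves several outcomes of unequal importance, such as survival, complications and length of stay. The Win Ratio (Pocock et al., 2012) and Generalized Pairwise Comparisons (Buyse, 2010) compare two patients on the most important outcome and move down the hierarchy in case of a tie. The result is a score $w(y|y')\in[0,1]$ that says how outcome $y$ fares against outcome $y'$.

One would like to know
$$\tau_{\rm indiv}=\mathbb E\,w(Y(1)|Y(0)),$$
which compares the two potential outcomes of one patient. This quantity is not identifiable. Comparing two unrelated patients gives an identifiable quantity, but it can favor the treatment that harms most patients (Hand, 1992). Even and Josse (2025) proposed an intermediate estimand $\tau_\star$, which compares two independent patients with the same covariates.

They proved that nearest-neighbor matching is consistent for $\tau_\star$ under any covariate distribution on a compact set. Matching converges slowly when there are many covariates, so they also proposed a distributional regression estimator and a one-step correction. Experience with the average treatment effect suggests that such corrections should gain a great deal. There, the corrected bias is a product of two nuisance errors, and it vanishes in a randomized controlled trial (RCT).

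We show that the possible gain depends on the comparison rule. Suppose that the nuisance functions of Even and Josse are $s$-Hölder in $d$ covariates. The minimax rates in an RCT are then as follows.

| Win function | Example | Minimax rate | Root-$n$ estimation |
|---|---|---|---|
| Additive | Risk difference | $n^{-1/2}$ | always |
| Finite rank, not additive | Fixed finite scale | $n^{-1/2}+(n\log n)^{-2s/d}$ | iff $s\ge d/4$ |
| Separating and VC (Section 2.3) | Hierarchy with a continuous tier | $n^{-1/2}+(n\log n)^{-s/d}$ | iff $s\ge d/2$ |

The last exponent is that of uncorrected matching. The reason is that heterogeneity at a scale finer than the distance between patients acts like an unobserved variable. At that scale, $\tau_\star$ inherits the non-identifiability of $\tau_{\rm indiv}$.

### 1.1 Contributions and outline of the paper

Section 2 defines the *Hand modulus* $\omega$ of a win function, which measures the gap between $\tau_\star$ and $\tau_{\rm indiv}$ under bounded hidden heterogeneity. Theorem 1 classifies win functions by the behavior of $\omega$. It covers non-transitive rules and graded scores.

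Section 3 shows that $\omega$ determines the minimax risk. Theorem 2 is a lower bound for every win function and every treatment assignment scheme. Theorem 3 is an upper bound for a new estimator, which extrapolates a matching estimator in the number of available matches. Together they give the exact rates of Theorem 4, our main result.

Section 4 shows that the same modulus is the limit of debiasing with black-box nuisance estimates. Proofs are in the appendices.

### 1.2 Related works

**Causal pairwise comparisons.** Mao (2018) developed doubly robust estimation for the population-level win probability. Petit et al. (2025) and Parnas et al. (2026) use covariate-conditional comparisons for policy learning. The latter prove consistency of $k$-nearest neighbors and derive influence functions. Li and Wang (2026) give kernel methods for the covariate-specific Win Ratio under censoring. Our question is how well any estimator can do.

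**Debiasing and its limits.** Abadie and Imbens (2006) analyzed the bias of matching. For products of two regression functions, Robins et al. (2009) identified the threshold $d/4$. Newey and Robins (2018) and McClean et al. (2024) obtain products of approximation errors by fitting the two nuisances on separate samples, an idea that we also use. Balakrishnan et al. (2023) introduced the black-box model of Section 4. They found that first-order corrections, with quadratic error, are optimal for several classical functionals. Escanciano and Gazzei (2026) give product-rate conditions for other functionals of conditional distributions.

**Unknown covariate distributions.** Our lower bound uses moment matching, as in Wu and Yang (2016). The closest uses of this method are by Zeng et al. (2024), for the average treatment effect with many discrete confounders, and by Aronow and Lopatto (2026), for variance estimation under a rough design. The gain from $n$ to $n\log n$ recalls the extrapolation of species counts (Good and Toulmin, 1956; Orlitsky et al., 2016).

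**Other tools.** The bounded-alternation argument in Theorem 1 comes from model theory (Simon, 2015, Chapter 2). Our local matches are discrete Leja points (Bos et al., 2010). We analyze them with the random sampling method of Clarkson and Shor (1989).

## 2 Causal framework and the Hand modulus

### 2.1 Definitions and assumptions

We observe $n$ i.i.d. triples $O_i=(X_i,T_i,Y_i)$ in $[0,1]^d\times\{0,1\}\times\mathcal Y$, where $\mathcal Y$ is a standard Borel space. The law of $X$ is unknown and arbitrary.

**Assumption 1.** We have $Y=Y(T)$ and $\{Y(0),Y(1)\}\perp T\mid X$. The propensity score $\pi(x)=\mathbb P(T=1|X=x)$ lies in $[\eta,1-\eta]$, with $0<\eta\le1/2$.

By an RCT we mean $\pi\equiv1/2$. A *win function* is a measurable, nonconstant map $w:\mathcal Y^2\to[0,1]$. For finite signed measures, write
$$\langle\mu,\nu\rangle=\iint w(y|y')\,\mu(dy)\,\nu(dy').$$
Let $P_{t,x}$ be the law of $Y(t)$ given $X=x$. The estimand is
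$$\tau_\star=\mathbb E\,\tau_\star(X),\qquad \tau_\star(x)=\langle P_{1,x},P_{0,x}\rangle .$$
The Win Ratio and the Net Benefit are a ratio and a difference of two such quantities. The nuisance functions of Even and Josse are the *win curves*
$$q_1(x,y)=\langle P_{1,x},\delta_y\rangle,\qquad q_0(x,y)=\langle\delta_y,P_{0,x}\rangle .$$

**Definition 1 (Distances).** Let $\|\mu\|_{(t)}=\sup_{g\in\mathcal G_t}|\int g\,d\mu|$, where $\mathcal G_t$ is a class of measurable functions from $\mathcal Y$ to $[-1,1]$.

- The *centered distance* uses $\mathcal G_1=\{w(\cdot|y)-w(\cdot|y')\}$ and $\mathcal G_0=\{w(y|\cdot)-w(y'|\cdot)\}$, with $y,y'\in\mathcal Y$.
- The *win-curve distance* adds the functions $w(\cdot|y)$ to $\mathcal G_1$ and the functions $w(y|\cdot)$ to $\mathcal G_0$.

When no distance is named, a result holds for any classes that contain those of the centered distance.

Within a factor two, the win-curve distance is the uniform distance between win curves. The centered distance ignores additive constants in these curves.

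**Assumption 2.** For all $t$ and $g\in\mathcal G_t$, the function $x\mapsto\int g\,dP_{t,x}$ is $s$-Hölder with constant $L$. That is, its partial derivatives of order $\ell=\lceil s\rceil-1$ are $(s-\ell)$-Hölder with constant $L$.

For the win-curve distance, this is a quantitative form of the continuity assumption of Even and Josse. Let
$$R_n=\inf_{\hat\tau}\ \sup\ \mathbb E|\hat\tau-\tau_\star|,$$
where the supremum is over RCTs that satisfy Assumptions 1 and 2. Define $R_n^{\rm obs}$ in the same way, allowing any unknown propensity score permitted by Assumption 1.

**Notations.** Let $\mathcal M$ be the space of finite signed measures of total mass zero, and let $|\mu|$ be the mass of the positive part of $\mu$. The ball $\{\mu\in\mathcal M:|\mu|\le1\}$ consists of the differences of two probability measures. Constants $c,C$ depend only on $(s,d,L,\eta)$. Constants implicit in $\asymp$ may also depend on $w$.

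### 2.2 From Hand's paradox to a modulus

**Definition 2 (Hand modulus).**
$$\omega(\varepsilon)=\sup\big\{|\langle\mu,\nu\rangle|:\ \mu,\nu\in\mathcal M,\ \ |\mu|,|\nu|\le1,\ \ \|\mu\|_{(1)},\|\nu\|_{(0)}\le\varepsilon\big\}.$$

For the centered distance and $\mu,\nu\in\mathcal M$,
$$\|\nu\|_{(0)}=\sup_{|\mu'|\le1}\langle\mu',\nu\rangle,\qquad \|\mu\|_{(1)}=\sup_{|\nu'|\le1}\langle\mu,\nu'\rangle. \tag{1}$$
Hence $\omega(\varepsilon)\le\varepsilon$ for every distance. By bilinearity, if $|\mu|,|\nu|\le A$ and $\|\mu\|_{(1)},\|\nu\|_{(0)}\le A\varepsilon$, then $|\langle\mu,\nu\rangle|\le A^2\omega(\varepsilon)$. In particular,
$$\omega(A\varepsilon)\le A^2\omega(\varepsilon)\qquad(A\ge1). \tag{2}$$

**Proposition 1 (Hidden heterogeneity).** Suppose that $Y(0)\perp Y(1)\mid X,U$ for an unobserved variable $U$. Suppose also that the law $P_{t,X,U}$ of $Y(t)$ given $(X,U)$ satisfies $\|P_{t,X,U}-P_{t,X}\|_{(t)}\le\varepsilon$. The supremum of $|\tau_{\rm indiv}-\tau_\star|$ over such models lies between $\omega(\varepsilon)/4$ and $\omega(\varepsilon)$.

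**Example 1 (A continuous outcome).** Let $w(y|y')=\mathbf 1\{y>y'\}$ on $[0,1]$. Take $\mu=2\cos(2\pi jy)\,dy$ and $\nu=2\sin(2\pi jy)\,dy$, for an integer $j\ge1$. Both have win-curve norm $\varepsilon=2/(\pi j)$, and $|\langle\mu,\nu\rangle|=\varepsilon/2$. Two errors of size $\varepsilon$ thus interact at order $\varepsilon$.

**Example 2 (A finite hierarchy).** Let $w(y|y')=\mathbf 1\{y>y'\}$ on $\{0,\dots,M-1\}$, with $M\ge3$. For the win-curve distance and $\varepsilon\le1$, the modulus is $\min(\varepsilon,M\varepsilon^2)$ up to absolute constants. For the upper bound, each atom of $\mu$ has size at most $\varepsilon$. For the lower bound, take
$$\mu=\varepsilon\sum_{0\le i<j}(\delta_{3i+1}-\delta_{3i+2}),\qquad \nu=\varepsilon\sum_{0\le i<j}(\delta_{3i+1}-\delta_{3i}),$$
with $j=\lfloor\min(M/3,1/\varepsilon)\rfloor$. Then $|\langle\mu,\nu\rangle|=j\varepsilon^2$.

### 2.3 A classification of win functions

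Call the functions $w(y|\cdot)$ the *rows* of $w$. We say that $w$:

- is *additive* if $w(y|y')=a(y)+b(y')$;
- has *finite rank* if its rows span a finite-dimensional space;
- is *separating* if infinitely many rows are at mutual uniform distance bounded away from zero;
- is *VC* if the sets $\{y:w(y|y')>u\}$, indexed by $(y',u)$, have finite Vapnik–Chervonenkis dimension, and so do the sets $\{y':w(y|y')>u\}$.

A win/tie/loss rule either has finitely many distinct rows, and then has finite rank, or is separating. It is VC whenever it is decided by finitely many linear inequalities. This includes lexicographic orders, clinical margins, and comparisons over a shared follow-up period when the follow-up time is part of $y$.

**Theorem 1 (Classification).** Let $\varepsilon\in(0,1]$. Statements 1–3 hold for both the centered and the win-curve distance.

1. The modulus is identically zero if and only if $w$ is additive.
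2. If $w$ has finite rank and is not additive, then $\omega(\varepsilon)\asymp\varepsilon^2$.
3. If $w$ is separating and VC, then $\omega(\varepsilon)\asymp\varepsilon$.
4. If $w$ has infinite rank and is not separating, then $\limsup_{\varepsilon\to0}\omega(\varepsilon)/\varepsilon\ge1/72$ for the centered distance.

For a VC win function and the centered distance, there is therefore no intermediate behavior:
$$\omega(\varepsilon)=o(\varepsilon)\iff\omega(\varepsilon)=O(\varepsilon^2)\iff w\text{ has finite rank}.$$
In particular, replacing a hard comparison by a smooth score of infinite rank does not restore a quadratic modulus.

**Remark 1.** The VC condition cannot be dropped. On the unit ball of $\ell^2$, the function $w(y|y')=(1+y\cdot y')/2$ has infinite rank and $\omega(\varepsilon)\le\varepsilon^2$. The distance matters too. In total variation, $\omega(\varepsilon)\le\varepsilon^2$ for every $w$. This distance requires control of conditional densities, which is much more than control of win curves.

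## 3 Matching strategies and minimax rates

### 3.1 A lower bound in the RCT setting

The next bound holds for a large class of trials. An *assignment scheme* may choose $T_i$ using all of $X_1,\dots,X_n$, the earlier treatments and outcomes, and independent randomization. This covers simple randomization, matched pairs and response-adaptive designs.

**Theorem 2 (Lower bound).** Let $n\ge C$. For every win function, assignment scheme and estimator, the following hold over the models that satisfy Assumption 2.

1. The worst-case value of $\mathbb E|\hat\tau-\tau_\star|$ is at least $c\,\omega\big((n\log n)^{-s/d}\big)$.
2. If $X$ is also required to have a density with values in $[1/2,2]$, it is at least $e^{-C\sqrt{\log n}}\,\omega(n^{-s/d})$.

The same bounds apply to the worst-case expected length of any confidence interval with coverage at least $90\%$ throughout the model.

The second statement shows that the exponent does not come from degenerate covariate distributions.

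### 3.2 Nearest-neighbor matching

Let $\sigma(i)$ be the nearest neighbor of patient $i$ in the other arm, with ties broken independently and uniformly. The estimator of Even and Josse is
$$\hat\tau_{\rm NN}=\frac1n\sum_{i=1}^n\big[T_i\,w(Y_i|Y_{\sigma(i)})+(1-T_i)\,w(Y_{\sigma(i)}|Y_i)\big].$$
We set it to $1/2$ if an arm is empty. Standard nearest-neighbor arguments give its rate.

**Proposition 2.** Under Assumptions 1 and 2 with the win-curve distance and $s\le1$,
$$\mathbb E|\hat\tau_{\rm NN}-\tau_\star|\le C(n^{-1/2}+n^{-s/d}).$$

### 3.3 Extrapolated matching

We now construct an estimator that adapts to $\omega$, uses any degree of smoothness, and gains the logarithm. Split the sample into three folds of size $n_0=\lfloor n/3\rfloor$: a *pilot* fold, a *donor* fold that supplies the matches, and an *evaluation* fold. Give each patient an independent uniform mark $V\in[0,1]$ to break ties, and write $Z=(X,V)$. Fix an integer $k\ge1$, and choose $J$ with $nk\le2^J<2nk$.

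**Step 1: strata.** Order $[0,1]^d$ by interleaving the binary digits of the coordinates. Order points $z=(x,v)$ by $x$ and then by $v$. Halving the coordinates of $x$ cyclically $l$ times gives $2^l$ boxes, which are intervals for this order. Cut them further just after the pilot points of ranks $\lceil jn_02^{-l}\rceil$, for $0<j<2^l$. Call the resulting partition $\mathcal Q_l$.

These partitions are nested, and each cell has at most three children. The partition $\mathcal Q_l$ has at most $2^{l+1}$ cells, each of diameter at most $C2^{-l/d}$ in $x$.

**Step 2: matches within a stratum.** Let $\phi_1,\dots,\phi_p$ be the monomials of degree less than $s$. Let $\mathcal S$ be a nonempty finite set of points $(x,v)$. For $i=1,\dots,p$, define recursively:

- the residual $r_i=E_{i-1}\cdots E_1\phi_i$;
- the *pivot* $(x_i,v_i)$, which maximizes $(|r_i(x)|,v)$ lexicographically over $\mathcal S$;
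- the operator $E_if=f-f(x_i)g_i$, where $g_i=r_i/r_i(x_i)$, or $g_i=0$ if $r_i(x_i)=0$.

This is Gaussian elimination with partial pivoting. Expanding the recursion defines weights $\lambda_i(x)$ such that
$$f(x)-(E_p\cdots E_1f)(x)=\sum_{i=1}^p\lambda_i(x)f(x_i).$$
A point $(x,v)$ *fits* $\mathcal S$ if $(|r_i(x)|,v)\le(|r_i(x_i)|,v_i)$ lexicographically for every $i$. No point fits the empty set. When $s\le1$ there is one pivot, with weight one.

For $1\le l\le J$, let $A_t^l(z)$ indicate that $z$ fits the arm-$t$ donors in its cell of $\mathcal Q_l$. When it does, let
$$\hat P_{t,z}^l=\sum_i\lambda_i(x)\delta_{y_i},$$
where $y_i$ is the outcome of the $i$th pivot.

**Step 3: combining strata.** Set $A_t^{-1}=A_t^0=1$ and $A_t^{J+1}=0$. Set $\hat P_{t,z}^0=\delta_{y_0}$ for an arbitrary $y_0$. Define
$$\kappa_t^l=A_t^l(A_t^{l-1}-A_t^{l+1}),\qquad \hat P_{t,z}=\sum_{l=0}^J\kappa_t^l(z)\,\hat P_{t,z}^l.$$
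The coefficients $\kappa_t^l$ telescope to one, and each involves only three levels. The one-step score for $\pi=1/2$ is
$$S(O;F_1,F_0)=2T\langle\delta_Y,F_0\rangle+2(1-T)\langle F_1,\delta_Y\rangle-\langle F_1,F_0\rangle. \tag{3}$$
Let $\tilde\tau(m)$ be the average of $S(O_i;\hat P_{1,Z_i},\hat P_{0,Z_i})$ over the evaluation fold, computed with an independent Poisson$(m)$ number of donors.

**Step 4: extrapolation.** Lemma 3 in Appendix D gives explicit nodes $u_i\in[1,2]$ and weights $c_i$, which depend only on $k$ and $p$. Set
$$\hat\tau_k=\sum_ic_i\,\tilde\tau\Big(\frac{n_0}{2u_i}\Big),$$
clipped to $[0,1]$. If one of the Poisson numbers exceeds $n_0$, output $1/2$.

**Theorem 3 (Upper bound).** Suppose that Assumptions 1 and 2 hold and $n\ge3$. For every win function and every $k\ge1$:

1. In an RCT, $\ \mathbb E|\hat\tau_k-\tau_\star|\le C^kn^{-1/2}+C\,\omega\big((nk)^{-s/d}\big)$.
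2. For any propensity score and the win-curve distance, $\ \mathbb E|\hat\tau_k-\tau_\star|\le C^kn^{-1/2}+C(nk)^{-s/d}$.

The estimator thus has the bias bound of matching with $nk$ donors, at a cost in variance that is exponential in $k$.

### 3.4 Exact rates in trials and observational studies

**Theorem 4 (Minimax rates).** Let $s>0$ and $d\ge1$. Statements 1–3 use the win-curve distance.

1. If $w$ is additive, then $R_n\asymp n^{-1/2}$.
2. If $w$ has finite rank and is not additive, then $R_n\asymp n^{-1/2}+(n\log n)^{-2s/d}$.
3. If $w$ is separating and VC, then
$$R_n\asymp R_n^{\rm obs}\asymp n^{-1/2}+(n\log n)^{-s/d}.$$
4. If $w$ is any VC win function of infinite rank, then for the centered distance
$$0<\limsup_{n\to\infty}\frac{R_n}{n^{-1/2}+(n\log n)^{-s/d}}<\infty .$$

No assignment scheme improves these rates.

For an arbitrary win function and distance, Theorems 2 and 3 with $k=1$, together with (2) and the parametric lower bound, determine $R_n$ within a factor of order $(\log n)^{2s/d}$.

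**Interpretation.** Consider a separating VC rule. Knowing the propensity score, or choosing it, does not change the rate. For $s\le1$, no procedure improves on the rate of $\hat\tau_{\rm NN}$ by more than $(\log n)^{s/d}$. With Lipschitz win curves and $d\ge3$, intervals of length $O(n^{-1/2})$ cannot be uniformly valid for $\tau_\star$. Randomization tests of the sharp null hypothesis are not affected.

**Remark 2.** The constants in Theorems 2 and 3 do not depend on $w$. By Example 2, a hierarchy with $M$ levels already has the rate of a continuous outcome once $M\ge(n\log n)^{s/d}$. For $n=6000$, $s=1$ and $d=3$, this means $38$ levels, which six binary tiers exceed.

## 4 Estimation *via* black-box nuisance estimates

We now drop Assumption 2. Suppose that an independently trained learner supplies probability kernels $\hat P_{t,x}$, and that all we know about the outcome laws is
$$\sup_x\|\hat P_{t,x}-P_{t,x}\|_{(t)}\le\varepsilon,\qquad t=0,1. \tag{4}$$
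Consider an RCT whose covariates are known to be uniform. Define
$$R_n^{\rm bb}(\varepsilon)=\sup_{\hat P}\ \inf_{\hat\tau}\ \sup_{P\text{ satisfying (4)}}\mathbb E|\hat\tau-\tau_\star|.$$

**Theorem 5 (Limit of debiasing).** For every win function, every $n$ and every $\varepsilon>0$,
$$\tfrac14\,\omega(\varepsilon)\le R_n^{\rm bb}(\varepsilon)\le\omega(\varepsilon)+2n^{-1/2}.$$
The one-step estimator attains the upper bound.

For comparison, let $\hat q_t$ be the win curves of $\hat P_{t,x}$. The uncorrected estimator
$$\frac1n\sum_i\big[T_i\hat q_0(X_i,Y_i)+(1-T_i)\hat q_1(X_i,Y_i)\big]$$
has error at most $\varepsilon+n^{-1/2}$ under (4) with the win-curve distance. For a separating VC rule and $n^{-1/2}\le\varepsilon\le1$, it is therefore already rate-optimal. In particular, estimating both win curves uniformly at rate $o(n^{-1/4})$ does not suffice for root-$n$ estimation, even with a known propensity score.

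## 5 Conclusion and open directions

One modulus controls the gap between $\tau_\star$ and the individual-level effect, the minimax risk under smoothness, and the limit of black-box debiasing. For the usual hierarchical rules with a continuous tier it is linear. A polynomial improvement over the matching rate $n^{-s/d}$ must then come from additional structure, such as regular outcome densities or regularity of the covariate density.

Extrapolated matching has large constants, and we use it to establish the rate rather than as a practical proposal. Practical confidence intervals that account for $\omega$ would be useful. We have also not determined the exact logarithmic factor for moduli that are not of power type, when the risk is within a subpolynomial factor of $n^{-1/2}$.

## A Proof: the Hand modulus

### A.1 Proof of Proposition 1

Conditional independence gives $\tau_{\rm indiv}=\mathbb E\langle P_{1,X,U},P_{0,X,U}\rangle$. Since $P_{t,X}$ is the conditional mean of $P_{t,X,U}$ given $X$,
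$$\tau_{\rm indiv}-\tau_\star=\mathbb E\langle P_{1,X,U}-P_{1,X},\ P_{0,X,U}-P_{0,X}\rangle .$$
This proves the upper bound.

For the lower bound, take $\mu=P-P'$ and $\nu=Q-Q'$ as in Definition 2, where $P,P',Q,Q'$ are probability measures. Put
$$\bar P=(P+P')/2,\qquad \bar Q=(Q+Q')/2. \tag{5}$$
Let $U$ be a uniform sign independent of $X$. Use the outcome laws $\bar P+U\mu/2$ and $\bar Q+U\nu/2$. The gap is then $\langle\mu,\nu\rangle/4$. ∎

### A.2 Proof of Theorem 1

Enlarging $\mathcal G_t$ decreases $\omega$. In statements 1–3, it therefore suffices to prove upper bounds for the centered distance and lower bounds for the win-curve distance.

**Statements 1 and 2.** If $w$ is additive, the form $\langle\cdot,\cdot\rangle$ vanishes on $\mathcal M\times\mathcal M$. Otherwise, some $\langle\delta_{y_1}-\delta_{y_2},\delta_{y_1'}-\delta_{y_2'}\rangle$ is nonzero. Then $\omega(2)>0$, and (2) gives $\omega(\varepsilon)\ge\omega(2)\varepsilon^2/4$.

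If $w$ has finite rank, the quotients of $\mathcal M$ by the null spaces of the two centered seminorms are finite-dimensional. By (1), the form passes to these quotients. A bilinear form on finite-dimensional normed spaces is bounded, so $\omega(\varepsilon)=O(\varepsilon^2)$.

**Statement 3.** We use Ramsey's theorem: any finite coloring of the increasing $j$-tuples of integers is constant on the tuples of some infinite subset.

*A sequence of pairs.* Take $\gamma>0$ and infinitely many outcomes whose rows are more than $3\gamma$ apart. Pick two of them, and a point $y_1'$ at which their rows differ by more than $3\gamma$. On an infinite subset of the remaining outcomes, $w(\cdot|y_1')$ stays in an interval of length $\gamma$. One of the two picked outcomes has its value at distance at least $\gamma$ from that interval. Call it $y_1$, and repeat within the infinite subset. This gives a sequence $(y_i,y_i')$ with
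$$|w(y_i|y_i')-w(y_j|y_i')|\ge\gamma\qquad(j>i). \tag{6}$$

*Bounded variation.* Let the integer $v$ exceed both VC dimensions. Color each increasing $v$-tuple of indices by the family of patterns in $\{0,1\}^v$ that the sets $\{y:w(y|y')>u\}$ produce on the corresponding outcomes. Pass to a subsequence on which this color is constant.

Suppose that membership in one of these sets alternated along $2v$ indices. Then every pattern would occur on some tuple, and hence on every tuple. This contradicts the choice of $v$. So membership in each set changes fewer than $2v$ times along the sequence. Integrating over $u\in[0,1]$ gives
$$\sum_i|w(y_{i+1}|y')-w(y_i|y')|\le2v\qquad\text{for every }y'\in\mathcal Y. \tag{7}$$
On a further subsequence, the same bound holds for $i\mapsto w(y|y_i')$, for every $y$. Properties (6) and (7) are preserved by taking subsequences.

*The perturbations.* Fix $N\ge1$ and put $e=\gamma/(16N)$. By Ramsey's theorem again, we may assume that $w(y_i|y_j')$ is within $e$ of a constant $a_<$, $a_=$ or $a_>$, according as $i<j$, $i=j$ or $i>j$. By (6), $|a_=-a_>|\ge\gamma-2e$. Set
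$$\mu=\frac1N\sum_{i=1}^N(\delta_{y_{3i+1}}-\delta_{y_{3i+2}}),\qquad \nu=\frac1N\sum_{i=1}^N(\delta_{y'_{3i+1}}-\delta_{y'_{3i}}).$$
By (7), both have win-curve norm at most $4v/N$.

Replacing $w$ by the three constants changes $\langle\mu,\nu\rangle$ by at most $4e$. After this replacement, terms from different values of $i$ vanish, and each diagonal term equals $(a_=-a_>)/N^2$. Therefore
$$\omega(4v/N)\ge\frac{\gamma-2e}{N}-4e\ge\frac{\gamma}{2N}.$$
This holds for all $N$. Monotonicity and $\omega(\varepsilon)\le\varepsilon$ give $\omega(\varepsilon)\asymp\varepsilon$.

**Statement 4.** Since $w$ is not separating, its rows are totally bounded in the uniform norm. Each ball $\{|\nu|\le R\}$ of $\mathcal M$ is therefore totally bounded for $\|\cdot\|_{(0)}$. Since $w$ has infinite rank, $\mathcal M$ is infinite-dimensional modulo the null space of this seminorm.

Fix $R_0>0$. The ball of radius $R_0$ lies within $1/4$ of a finite-dimensional subspace. Riesz's lemma gives $\nu_0$ with $\|\nu_0\|_{(0)}=1$ at distance at least $3/4$ from this subspace. Define
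$$\rho(R)=\inf_{|\nu|\le R}\|\nu_0-\nu\|_{(0)}.$$
Then $\rho(R_0)\ge1/2$.

The minimax theorem (Fan, 1953) allows an infimum and a supremum of a bi-affine function over convex sets to be exchanged, provided one set is compact and the function is continuous on it. Apply it to the completion of the ball and use (1). This gives
$$\rho(R)=\sup_{|\mu|\le1}\big[\langle\mu,\nu_0\rangle-R\|\mu\|_{(1)}\big]. \tag{8}$$

The function $\rho$ is continuous, is at most one, and vanishes for $R\ge|\nu_0|$. Choose $R$ that maximizes $R\rho(R)$, and put $\varepsilon=\rho(R)/R$. Then
$$0<\varepsilon\le\frac1{R\rho(R)}\le\frac2{R_0},\qquad \rho(R/2)\le2\rho(R),\qquad \rho(5R)\le\rho(R)/5 .$$

By (8), there is $\mu$ with $|\mu|\le1$ and $\langle\mu,\nu_0\rangle-R\|\mu\|_{(1)}\ge\rho(R)/2$. Applying (8) at $R/2$ gives
$$2\rho(R)\ge\rho(R)/2+(R/2)\|\mu\|_{(1)},$$
so $\|\mu\|_{(1)}\le3\varepsilon$.

Choose $\nu_1$ with $|\nu_1|\le R$ and $\|\nu_0-\nu_1\|_{(0)}\le2\rho(R)$. Choose $\nu_2$ with $|\nu_2|\le5R$ and $\|\nu_0-\nu_2\|_{(0)}\le\rho(R)/4$. The measure $\nu=(\nu_2-\nu_1)/(6R)$ satisfies $|\nu|\le1$ and $\|\nu\|_{(0)}\le\varepsilon$. Moreover,
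$$\langle\mu,\nu\rangle=\frac{\langle\mu,\nu_0-\nu_1\rangle-\langle\mu,\nu_0-\nu_2\rangle}{6R}\ge\frac{\rho(R)/2-\rho(R)/4}{6R}=\frac{\varepsilon}{24}.$$
Thus $\omega(3\varepsilon)\ge\varepsilon/24$. Letting $R_0\to\infty$ proves the claim. ∎

## B Proof: lower bounds and black-box estimation

### B.1 Proof of Theorem 2

**A pair of priors.** Fix $r\in(0,1)$, an integer $k\ge2$ and $\theta\in\{-1,1\}$. Let $a(u)=1-2r\cos u+r^2$, and draw $U\in[0,\pi]$ with density proportional to $a^{-2}$. Put $\xi=a(U)/\mathbb E\,a(U)$. Draw a sign $\zeta$ with $\mathbb E[\zeta|U]=\theta\cos(kU)$.

The law of $\xi$ does not depend on $\theta$. It has mean one and is bounded by $\bar\xi=((1+r)/(1-r))^2$. We also have
$$\mathbb E[\zeta\xi]=\theta r^k,\qquad \mathbb E[\zeta\xi^j]=0\quad(2\le j\le k+1). \tag{9}$$
The first identity follows from $(1-r^2)/a(u)=1+2\sum_{j\ge1}r^j\cos(ju)$. The second holds because $a^{j-2}$ is a trigonometric polynomial of degree less than $k$.

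Divide $[0,1]^d$ into $K=h^{-d}$ equal cubes. For each cube $b$, draw an independent copy $(\xi_b,\zeta_b)$ and an independent uniform sign $\sigma_b$. Let the density of $X$ be proportional to $\xi_b$ on cube $b$.

We may assume that $\omega(h^s)>0$. Choose $\mu,\nu$ as in Definition 2 for $\varepsilon=h^s$, with $\langle\mu,\nu\rangle\ge\omega(h^s)/2$. Define $\bar P,\bar Q$ by (5). Let $\psi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_b$ be its rescaling to cube $b$. On that cube, set
$$P_{1,x}=\bar P+\tfrac12\sigma_b\psi_b(x)\,\mu,\qquad P_{0,x}=\bar Q+\tfrac12\sigma_b\zeta_b\psi_b(x)\,\nu .$$
These are probability measures. The functions $h^s\sum_b\pm\psi_b$ have uniformly bounded Hölder constants. Assumption 2 therefore holds once $\psi$ is multiplied by a small constant that depends on $(s,d,L)$.

With $\tau_0=\langle\bar P,\bar Q\rangle$, the terms linear in $\psi_b$ integrate to zero, and
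$$\tau_\star=\tau_0+\tfrac14\|\psi\|_{L^2}^2\langle\mu,\nu\rangle\,\frac{\sum_b\xi_b\zeta_b}{\sum_b\xi_b}.$$
Our choices below satisfy $\bar\xi/\sqrt K=o(r^k)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\theta(\tau_\star-\tau_0)\ge\Delta:=c\,r^k\omega(h^s). \tag{10}$$

**What the data reveal.** Put $\lambda=4n/K$. Given the parameters, draw independent counts $N_b\sim{\rm Poisson}(\lambda\xi_b)$ and place $N_b$ uniform points in cube $b$. With probability $1-o(1)$ there are at least $n$ points. On this event, $n$ of them taken in random order form an i.i.d. covariate sample.

Reveal all the counts, and reveal $\zeta_b$ whenever $N_b\ge2$. The trial can be simulated from this information, whatever the assignment scheme. In a cube with at least two points, draw $\sigma_b$ and use the true outcome laws. In a cube with one point, $\sigma_b$ is used only once, after that patient's treatment is chosen. The outcome then has law $\bar P$ or $\bar Q$, whatever the value of $\zeta_b$.

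The total variation distance between the data laws under $\theta=\pm1$ is thus at most
$$K\sum_{j\ge2}\frac1{j!}\Big|\mathbb E\big[\zeta(\lambda\xi)^je^{-\lambda\xi}\big]\Big|\le K\sum_{j\ge k+2}\frac{(2\lambda\bar\xi)^j}{j!}. \tag{11}$$
The inequality follows by expanding the exponential and using (9).

**Choice of parameters.** For statement 1, take $k=\lceil2\log_2n\rceil$ and $r=1-1/k$. Let $K$ be the least $d$th power of an integer above $64enk$. Then $r^k\ge1/4$ and $2\lambda\bar\xi\le k/(2e)$. So (11) is at most $K2^{-k}=o(1)$. By (2), $\Delta\ge c\,\omega((n\log n)^{-s/d})$.

For statement 2, take $k=\lceil\sqrt{\log n}\rceil$ and $r=1/6$. Let $K$ be the least $d$th power above $16ne^k$. Any two values of $\xi$ have ratio at most $\bar\xi<2$, so the density lies in $[1/2,2]$. We have $2\lambda\bar\xi\le e^{-k}$, so (11) is at most $Ke^{-k(k+2)}=o(1)$. By (2), $\Delta\ge e^{-C\sqrt{\log n}}\omega(n^{-s/d})$.

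**Conclusion.** Since (11) tends to zero, the sign of $\hat\tau-\tau_0$ differs from $\theta$ with probability at least $1/2-o(1)$ under one of the priors. By (10), the risk is at least $\Delta/3$ for large $n$.

Under either prior, an interval with $90\%$ coverage meets each of $[\tau_0+\Delta,\infty)$ and $(-\infty,\tau_0-\Delta]$ with probability at least $0.9-o(1)$. Its worst-case expected length is therefore at least $\Delta$. ∎

### B.2 Proof of Theorem 5

Let $F_t=P_{t,x}+e_t$ be nonrandom. Expanding (3) gives
$$\mathbb E[S(O;F_1,F_0)\mid X=x]-\tau_\star(x)=(2\pi(x)-1)\big(\langle P_{1,x},e_0\rangle-\langle e_1,P_{0,x}\rangle\big)-\langle e_1,e_0\rangle. \tag{12}$$
The one-step estimator is the average of $S(O_i;\hat P_{1,X_i},\hat P_{0,X_i})\in[-1,2]$. By (12), its bias in an RCT is at most $\omega(\varepsilon)$. This proves the upper bound.

For the lower bound, take $\mu,\nu$ as in Definition 2, and let the learner output $\bar P$ and $\bar Q$. On $K$ equal cubes, use the laws $\bar P+\sigma_b\mu/2$ and $\bar Q+\theta\sigma_b\nu/2$, with independent uniform signs $\sigma_b$. They satisfy (4). As $K\to\infty$,
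$$\tau_\star\to\langle\bar P,\bar Q\rangle+\theta\langle\mu,\nu\rangle/4\quad\text{in }L^1.$$
The data laws for $\theta=\pm1$ agree unless two patients share a cube, which has probability at most $n^2/K$. Letting $K\to\infty$, the triangle inequality shows that the worst-case risk is at least $|\langle\mu,\nu\rangle|/4$. ∎

## C Proof: nearest neighbors

We prove Proposition 2. An arm is empty with exponentially small probability, so we work outside that event.

**Bias.** Let $D_i=\|X_i-X_{\sigma(i)}\|$. Given the covariates, treatments and matches, the mean of the $i$th summand is within $LD_i^s$ of $\tau_\star(X_i)$.

For $u\le\sqrt d$, partition the cube into at most $Cu^{-d}$ sets of diameter at most $u$, with probabilities $p_b$. Then
$$\mathbb P(D_i>u)\le\sum_bp_b(1-\eta p_b)^{n-1}\le\frac{C}{nu^d}.$$
With $s'=\min(s,d/2)$, this gives $\mathbb ED_i^s\le C\,\mathbb ED_i^{s'}\le Cn^{-s'/d}$. The average of the $\tau_\star(X_i)$ is within $n^{-1/2}$ of $\tau_\star$ in $L^1$.

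**Variance.** Let $K_j$ be the number of patients matched to $j$. Changing $Y_j$ moves the estimator by at most $(1+K_j)/n$. By the Efron–Stein inequality, its conditional variance is at most $n^{-2}\sum_j(1+K_j)^2$. It remains to show that $\mathbb EK_j^2\le C$.

Condition on the covariates and on $T_j$. Following Stone (1977), cover $\mathbb R^d\setminus\{X_j\}$ by $C$ cones with apex $X_j$ and angular diameter less than $60^\circ$. In each cone, order the patients by distance to $X_j$. Every earlier patient is strictly closer than $X_j$ to every later one. So only the initial run of patients from the arm opposite to $j$ can be matched to $j$. By positivity, the length of this run has a geometric tail.

Finally, suppose that $N$ patients are located exactly at $X_j$, of whom $N'$ are in the arm of $j$. Given the treatments, they contribute a ${\rm Binomial}(N-N',1/N')$ number of matches. Since $N'$ stochastically dominates $1+{\rm Binomial}(N-1,\eta)$, we have $\mathbb E(N/N')^2\le2/\eta^2$. This contribution also has a bounded second moment. ∎

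## D Proof: extrapolated matching

### D.1 Three lemmas

**Lemma 1 (Pivots).**

1. If $(x,v)$ fits $\mathcal S$, then $\sum_i|\lambda_i(x)|\le2^p$, and $\sum_i\lambda_i(x)\phi(x_i)=\phi(x)$ for every polynomial $\phi$ of degree less than $s$.
2. Sets $\mathcal S'\subset\mathcal S$ have the same pivot sequence if and only if every point of $\mathcal S$ fits $\mathcal S'$. This holds whenever $\mathcal S'$ contains the pivots of $\mathcal S$.

*Proof.* All points of $\mathcal S$ fit $\mathcal S$. At a fitting point, $|g_i|\le1$ and $r_i=r_i(x_i)g_i$, also when $r_i(x_i)=0$. So $E_i\cdots E_1\phi_i$ vanishes at all fitting points. Later operators preserve this property, because their pivots fit. This proves that polynomials are reproduced.

Let $\alpha_i(f)=(E_{i-1}\cdots E_1f)(x_i)$. Then
$$\alpha_i(f)=f(x_i)-\sum_{j<i}g_j(x_i)\alpha_j(f),\qquad f-E_p\cdots E_1f=\sum_i\alpha_i(f)g_i .$$
By induction, the coefficients of $\alpha_i$ have absolute sum at most $2^{i-1}$. This gives the bound on the weights.

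Statement 2 follows by induction on $i$. If the first $i-1$ pivots agree, then so does $r_i$. The $i$th pivots then agree exactly when no point of $\mathcal S$ beats the maximizer over $\mathcal S'$. ∎

Let $\Lambda$ be the law of $(Z,T)$ and $P_Z$ the law of $Z$. Write $\mathbb E_m$ for expectation when the pairs $(Z,T)$ of the donors form a Poisson process $\mathcal D$ of intensity $m\Lambda$.

**Lemma 2 (Dependence on the number of donors).**

1. Let $H$ be a bounded measurable function of the pivot sequences in at most six fixed pairs of a cell and an arm. Then $m\mapsto\mathbb E_mH$ extends to an entire function. For $\operatorname{Re}m>0$,
$$|\mathbb E_mH|\le\Big(\frac{|m|}{\operatorname{Re}m}\Big)^{6p}\,\mathbb E_{\operatorname{Re}m}|H|.$$
2. For a fixed cell and arm, let $M$ be the $P_Z$-mass of the points of the cell that do not fit the donors of that cell and arm. Then $\mathbb E_mM\le C/m$ and $\mathbb E_mM^2\le C/m^2$ for all $m>0$.

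*Proof.* Let $B(\mathcal S)$ be the union of the pivots of $\mathcal S$ over the given pairs. Let $W(B)$ be the set of points $(z,t)$ that belong to one of these pairs and do not fit the points of $B$ in that pair. By Lemma 1, for $B\subset\mathcal S$, we have $B(\mathcal S)=B$ if and only if $B(B)=B$ and $\mathcal S\setminus B$ avoids $W(B)$. In that case $H(\mathcal S)=H(B)$.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that
$$\mathbb E_m\sum_{B\subset\mathcal D,\ \#B=j}F(B,\mathcal D\setminus B)=\frac{m^j}{j!}\int\mathbb E_mF(B,\mathcal D)\,\Lambda^{\otimes j}(dB).$$
It gives
$$\mathbb E_mH=\sum_{j=0}^{6p}\frac{m^j}{j!}\int H(B)\,\mathbf 1\{B(B)=B\}\,e^{-m\Lambda(W(B))}\,\Lambda^{\otimes j}(dB). \tag{13}$$
The right side is entire in $m$. Taking absolute values term by term proves statement 1.

For one cell and arm, the sum stops at $j=p$. Comparing (13) at intensities $m$ and $m/2$ gives
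$$\mathbb E_m\exp\big\{m\Lambda(W(B(\mathcal D)))/2\big\}\le2^p\,\mathbb E_{m/2}1=2^p.$$
By positivity, $\Lambda(W(B(\mathcal D)))\ge\eta M$. This proves statement 2. ∎

**Lemma 3 (Extrapolation).** Let $N=6p+3$ and $u_i=1+i/(Nk)$, for $1\le i\le Nk$. There are real weights with $\sum_ic_i=1$ and $\sum_i|c_i|\le C^k$ that have the following property. If $g$ is holomorphic on $\{\operatorname{Re}u>0\}$, and $|g(u)|\le(2k|u|)^{N-1}$ whenever $\operatorname{Re}u\ge1/(2k)$, then $|\sum_ic_ig(u_i)|\le C$.

*Proof.* Split the indices into $N$ groups $I_1,\dots,I_N$ of size $k$. Define
$$B_j(u)=\prod_{i\in I_j}\frac{u_i+u}{u_i-u},\qquad \Phi(u)=\prod_{j=1}^N\frac{B_j(u)-1}{B_j'(0)\,u},\qquad c_i=-\operatorname*{Res}_{u=u_i}\frac{\Phi(u)}{u}.$$
Here $B_j'(0)=\sum_{i\in I_j}2/u_i\ge k$. The rational function $\Phi$ has at most simple poles, all located at the nodes. It satisfies $\Phi(0)=1$ and is $O(|u|^{-N})$ at infinity. The residues of $\Phi(u)/u$ sum to zero, so $\sum_ic_i=1$.

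The formula for the residues gives
$$|c_i|\le C^k\prod_{j\ne i}|u_j-u_i|^{-1}=\frac{C^k(Nk)^{Nk-1}}{(i-1)!\,(Nk-i)!}\le C^k(2e)^{Nk}.$$
This proves the bound on $\sum_i|c_i|$.

On the line $\operatorname{Re}u=a:=1/(2k)$, we have $|B_j|\le((1+a)/(1-a))^k\le3$. Hence $|\Phi(u)|\le(4/(k|u|))^N$ there. Close this line to the right. The arc contributes nothing in the limit, because $g\Phi/u=O(|u|^{-2})$. The residue theorem gives
$$\Big|\sum_ic_ig(u_i)\Big|\le\frac1{2\pi}\int_{\operatorname{Re}u=a}\frac{|g(u)\Phi(u)|}{|u|}\,|du|\le\frac Ck\int_{\mathbb R}\frac{dv}{a^2+v^2}\le C.\qquad∎$$

### D.2 Proof of Theorem 3

We may suppose that the supply of donors is unlimited. This changes the estimator with probability at most $Nk\,e^{-cn}\le C^kn^{-1/2}$. Clipping can only reduce the error. We condition on the pilot fold until the last step.

The score is affine in each measure, and the coefficients $\kappa_t^l$ sum to one. Therefore
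$$S(O;\hat P_{1,Z},\hat P_{0,Z})=\sum_{l,l'=0}^J\kappa_1^l(Z)\,\kappa_0^{l'}(Z)\,S(O;\hat P_{1,Z}^l,\hat P_{0,Z}^{l'}). \tag{14}$$
By Lemma 1, each score with a nonzero coefficient is bounded by $C$. Write $a=\min(l,l')$. At most $2(J-a+1)$ pairs $(l,l')$ have a given value of $a$.

If $a<J$ and $\kappa_t^a(z)\ne0$, then $z$ fails to fit at level $a-1$ or at level $a+1$. Summing Lemma 2 over the cells of these levels gives
$$\mathbb P_m(\kappa_t^a(Z)\ne0)\le C2^a/m\qquad(a<J,\ m>0). \tag{15}$$

**Control of the bias.** Put $\Omega_a=\omega(2^{-as/d})$ for statement 1 and $\Omega_a=2^{-as/d}$ for statement 2. Let $\bar\Omega=\Omega_J+n^{-1/2}$. There is $\rho<1$ such that
$$\Omega_a\le2^{\rho(J-a)}\,\bar\Omega\qquad(0\le a\le J). \tag{16}$$
If $2s<d$, take $\rho=2s/d$ and use (2). Otherwise, take $\rho=1/2$ and use $\Omega_a\le2^{-a/2}$.

Average $\hat P_{t,z}^l-P_{t,x}$ over the outcomes of the donors, and call the result $e_t^l$. When $A_t^l(z)=1$, Lemma 1 and a Taylor expansion at $x$ give
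$$e_t^l\in\mathcal M,\qquad |e_t^l|\le C,\qquad \|e_t^l\|_{(t)}\le C2^{-ls/d}.$$
These bounds also hold trivially for $l=0$.

The outcomes of treated and control donors are conditionally independent, so (12) applies to each term of (14). The bias $\beta(m)$ of $\tilde\tau(m)$ is therefore
$$\beta(m)=\sum_{l,l'}\int\mathbb E_mH_{l,l',z}\ P_Z(dz),$$
where $H_{l,l',z}$ is $\kappa_1^l(z)\kappa_0^{l'}(z)$ times the right side of (12) at $(e_1^l,e_0^{l'})$.

In both cases, $|H_{l,l',z}|\le C|\kappa_1^l\kappa_0^{l'}|\,\Omega_a$. Indeed, the linear terms of (12) vanish in an RCT. In statement 2 they are bounded by the win-curve norms. By (15) and (16), for every real $m>0$,
$$\sum_{l,l'}\int\mathbb E_m|H_{l,l',z}|\,dP_Z\le C\bar\Omega\Big[1+\sum_{a<J}(J-a+1)2^{\rho(J-a)}\frac{2^a}m\Big]\le C\bar\Omega\Big(1+\frac{2^J}m\Big).$$

Each $H_{l,l',z}$ depends only on the pivots at three levels in each arm. By Lemma 2 and (13), $\beta$ extends holomorphically, and
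$$|\beta(m)|\le C\bar\Omega\Big(\frac{|m|}{\operatorname{Re}m}\Big)^{6p}\Big(1+\frac{2^J}{\operatorname{Re}m}\Big)\qquad(\operatorname{Re}m>0).$$
Take $m=n_0/(2u)$ with $\operatorname{Re}u\ge1/(2k)$. Then $|m|/\operatorname{Re}m\le2k|u|$ and $1+2^J/\operatorname{Re}m\le C(2k|u|)^2$. Lemma 3 gives
$$\Big|\sum_ic_i\,\beta\Big(\frac{n_0}{2u_i}\Big)\Big|\le C\bar\Omega. \tag{17}$$

**Control of the variance.** Let $m\in[n_0/4,n_0/2]$. Since $2^J\ge m$, (15) now holds for $a=J$ too. By Minkowski's inequality, the $L^2$ norm of (14) is at most
$$C\sum_{a\le J}(J-a+1)(2^a/m)^{1/2}\le C\sqrt k.$$
Sampling the evaluation fold therefore contributes variance at most $Ck/n$.

Let $G_{l,l'}$ be the mean of the $(l,l')$ term of (14) given the donors. Split it according to the cell $Q\in\mathcal Q_{a-1}$ that contains $Z$, with the convention $\mathcal Q_{-1}=\mathcal Q_0$. The contribution of $Q$ depends only on the donors in $Q$. These contributions are independent, because the donors form a Poisson process.

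If $a<J$, each contribution is at most $C$ times a sum of at most ten masses $M$ from Lemma 2, one for $Q$ and one for each of its grandchildren. Thus $\operatorname{var}G_{l,l'}\le C2^a/m^2$. If $a=J$, each contribution is at most $CP_Z(Q)$, so
$$\operatorname{var}G_{J,J}\le C\,\Xi,\qquad \Xi=\sum_{Q\in\mathcal Q_J}P_Z(Q)^2.$$
Summing over $(l,l')$, the standard deviation of $\tilde\tau(m)$ is at most $C(\sqrt{k/n}+\sqrt\Xi)$.

**Conclusion.** Since $2^J>n_0$, every pilot point is a cut point of $\mathcal Q_J$. So $\mathbb E\,\Xi$ is at most the probability that no pilot point separates two fresh points. This probability is $2/(n_0+2)$. Combining this with (17) and $\sum_ic_i=1$ gives
$$\mathbb E|\hat\tau_k-\tau_\star|\le C\bar\Omega+C\sqrt{k/n}\sum_i|c_i|.$$
Since $2^J\ge nk$ and $\sum_i|c_i|\le C^k$, both statements follow. ∎

### D.3 Proof of Theorem 4

Since $w$ is nonconstant, it varies in one argument when the other is fixed at some value. Let the corresponding arm have a two-point law and the other arm a point mass, both independent of $X$. Then $\tau_\star$ is a nonconstant affine function of a Bernoulli parameter that is observed at most $n$ times. This gives a lower bound of order $n^{-1/2}$ under every assignment scheme.

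The other lower bounds follow from Theorems 1 and 2. For statement 4, take $\varepsilon_j\to0$ with $\omega(\varepsilon_j)/\varepsilon_j$ bounded away from zero. Choose $n_j$ with $(n_j\log n_j)^{-s/d}\asymp\varepsilon_j$, and use (2).

For the upper bounds, the additive case follows from Theorem 3 with $k=1$. Otherwise $\omega(\varepsilon)=O(\varepsilon^\alpha)$, with $\alpha=2$ in statement 2 and $\alpha=1$ in statements 3 and 4. If $\alpha s/d\ge1/2$, take $k=1$. If not, take $k=\lceil c\log n\rceil$, with $c$ small enough that $C^kn^{-1/2}=o((n\log n)^{-\alpha s/d})$.

The same choices in the second statement of Theorem 3 bound $R_n^{\rm obs}$ from above. Finally, $R_n^{\rm obs}\ge R_n$. ∎
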